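\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\A}{{\cal A}}
\newcommand{\K}{{\bf A}}
\newcommand{\SO}{{\cal S}}
\newcommand{\LL}{{\cal L}}
\newcommand{\x}{{\vec{x}}}
\newcommand{\va}{{\vec{a}}}
\newcommand{\sat}{\mathrel{\sf sat}}
\newcommand{\Th}{{\cal TH}}
\newcommand{\Ax}{{\cal AX}}

\spnewtheorem{Example}[theorem]{Example}{\bfseries}{\rmfamily}

\title{Axiomatizing Bounded--Variable Theories of Finite Algebras by Pumping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Fix a finite many--sorted signature, finitely many variables, and a finite
class $\K$ of finite algebras. Burghardt showed that the quantified
equations valid in $\K$ form a regular tree language and have a computable
finite axiom set. We give a short, self--contained proof.
The grammar is the usual evaluation automaton.
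The simplification lies in the axioms: if terms have at most $n$ different
value tables, we take all valid formulas whose sides have height at most
$n$. One application of the pigeonhole principle shortens any other valid
formula, so no free algebra, representative terms, or normal forms are
needed.
\end{abstract}

\section{Introduction}

A finite algebra is a finite object, but infinitely many laws hold in it.
One would like to describe them by finite means, such as a grammar or an
axiom set. Finite axiom sets need not exist even for the identities of a
single finite algebra \cite{Lyn54}. The situation changes once the number
of variables is bounded.

In 1935, Birkhoff \cite{Bir35} proved that the identities in $k$ variables
of a finite algebra of finite signature have a finite basis.
Burghardt \cite[Sect.~3]{Bur14} treats finite classes of finite
many--sorted algebras and equations under arbitrary quantifier prefixes;
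for the quantifier--free case, see also \cite[Sect.~11]{BH14}.
His main result provides a regular tree grammar and a finite axiom set for
the valid formulas in $k$ variables.
He builds a grammar for each variable assignment and combines these
grammars by unions and intersections. From the grammar for the universal
prefix he extracts equations and normal forms, which in turn yield axioms
for the other prefixes.

The shortest earlier route that we know combines two standard arguments.
Regularity follows from a tree automaton that evaluates its input in the
given structures, as in Krogmeier and Madhusudan \cite{KM22} or Jin and
Mathur \cite[Lemma~4.2]{JM26}.
Axioms come from the textbook proof of Birkhoff's theorem
\cite[Thm.~V.4.2]{BS81}, for which see also Ham and Jackson
\cite[Thm.~2.5]{HJ22}. There, one generates the finite free algebra, chooses
terms representing its elements, writes down its operations in terms of
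them, and shows that every term reduces to a representative.
Existential quantifiers then call for a second family of axioms, relating
the representatives.

We show that this whole construction of axioms can be omitted.
Counting value tables gives a number $n$ in advance, and the valid formulas
with sides of height at most $n$ are already an axiom set
(Thm.~\ref{axioms}). The proof is a single induction, the same for all
prefixes and for any finite number of algebras. It does not use the grammar.
For the latter (Thm.~\ref{grammar}), we just specialize the evaluation
automaton, and claim no new idea.
The two theorems together give Burghardt's result in full.
Our axiom set is in general much larger than the classical one, which can
be recovered as a subset.

The step that shortens a formula is borrowed from the pumping lemma for
tree automata \cite[Sect.~1.2]{CDG07}. A related idea for words is due to
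Eilenberg and Sch\"utzenberger \cite{ES76}, who generate a congruence of
finite index on a finitely generated free monoid by its pairs of bounded
length. We apply the pumping step directly to the formula to be derived,
noting that the equation which justifies the step is itself low enough to
be an axiom.

Section~\ref{defs} fixes the notation, and Sect.~\ref{main} contains both
proofs, which rely on no cited result.
Sections~\ref{equational} and~\ref{proving} apply the argument to varieties
and to first--order formulas that reuse their variables.

\section{Definitions and Notations}
\label{defs}

Throughout, we fix a finite set $\SO$ of sorts, a finite signature
$\Sigma$, and a tuple $\x=\langle x_1,\ldots,x_k\rangle$ of distinct
variables of sorts $S_1,\ldots,S_k$.

\begin{definition}[Term, formula]
\label{formula}
Terms are the well--sorted terms over $\Sigma$ and $\x$.
Variables and constants have height $0$; any other term is one higher than
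its highest argument.
A prefix is a string $Q=q_1x_1\ldots q_kx_k$ with
$q_i\in\{\forall,\exists\}$; the purely universal one is written
$\forall\x$.
A formula is an expression $Q: t=_S t'$ with terms $t,t'$ of sort $S$,
called its sides. We view it as a tree with a unary symbol $(Q:)$, a binary
symbol $(=_S)$, and nullary symbols $x_i$, and often drop the index $S$.
Its size is its number of nodes.
\qed
\end{definition}

\begin{definition}[Algebra, validity]
An algebra $\A$ has a nonempty domain $\A_S$ for each sort $S$ and an
operation $f_\A$ for each $f\in\Sigma$.
For a class $\K$ of algebras, $\K\sat\varphi$ means that $\varphi$ is true
in each member of $\K$, and $\Th_\x(\K)$ is the set of all such formulas.
We write $\Theta\models\varphi$ if $\varphi$ is true in every algebra,
finite or not, that satisfies all formulas in $\Theta$.
\qed
\end{definition}

\begin{definition}[Regular tree grammar]
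A regular tree grammar has finitely many nonterminals, one of them the
start symbol, and finitely many rules $N::=g(N_1,\ldots,N_m)$, where $g$ is
a symbol of arity $m\geq 0$.
The set of trees derivable from $N$ is $\LL(N)$.
A tree language is regular if it is $\LL(N)$ for the start symbol $N$ of
such a grammar.
\qed
\end{definition}

From now on, $\K$ is a finite class of finite algebras, each given by
listing its domains and operations.

\begin{definition}[Value table]
A row is a pair $(\A,\va)$ with $\A\in\K$ and
$\va\in\A_{S_1}\times\cdots\times\A_{S_k}$.
A table of sort $S$ assigns to each row $(\A,\va)$ an element of $\A_S$.
Tables of different sorts count as different, so there are
\[
 n_0=\sum_{S\in\SO}\;\prod_{\A\in\K}
 |\A_S|^{\,|\A_{S_1}|\cdots|\A_{S_k}|}
\]
tables altogether.
The table $[t]$ of a term $t$ has the sort of $t$; its entry in row
$(\A,\va)$ is the value of $t$ in $\A$ under $\x\mapsto\va$.
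\qed
\end{definition}

Thus $[t]=[t']$ says exactly that $t$ and $t'$ have the same sort and
$\K\sat(\forall\x: t=t')$.

\begin{Example}
\label{two}
Following \cite{Bur14}, consider the integers modulo $2$ with
$\Sigma=\{0,+\}$ and $\x=\langle x,y\rangle$.
There are four rows and $n_0=16$ tables. Four tables belong to terms, namely
$[0]$, $[x]$, $[y]$, and $[x+y]$.
\qed
\end{Example}

\section{Bounded--Variable Theories of Finite Algebras}
\label{main}

We begin with the grammar. Its nonterminals record value tables.

\begin{theorem}[A grammar for the valid formulas]
\label{grammar}
For finite $\Sigma$ and $\x$ and a finite class $\K$ of finite algebras,
$\Th_\x(\K)$ is a regular tree language, and a grammar for it can be
computed.
\end{theorem}

\begin{proof}
Let each $f\in\Sigma$ act on tables row by row, using $f_\A$ in row
$(\A,\va)$. Then $[f(t_1,\ldots,t_m)]=f([t_1],\ldots,[t_m])$.
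For a prefix $Q=q_1x_1\ldots q_kx_k$, say that two tables $p,p'$ of the same
sort \emph{$Q$--agree} if, for each $\A\in\K$,
\[
 q_1a_1\in\A_{S_1}\;\ldots\;q_ka_k\in\A_{S_k}:\quad
 p(\A,\va)=p'(\A,\va).
\]
This is a finite test. By the meaning of the quantifiers,
$\K\sat(Q:t=t')$ iff $[t]$ and $[t']$ $Q$--agree.

Take nonterminals $N_p$ for all tables $p$, nonterminals $N_Q$ for all
prefixes $Q$, and a start symbol $N$, with the rules
\[
\begin{array}{rcl@{\qquad}l}
N_{[x_i]} &::=& x_i & \mbox{for } i=1,\ldots,k,\\
N_{f(p_1,\ldots,p_m)} &::=& f(N_{p_1},\ldots,N_{p_m})
  & \mbox{for $f\in\Sigma$ and tables $p_i$ of fitting sorts},\\
N_Q &::=& (N_p =_S N_{p'})
  & \mbox{for $Q$--agreeing $p,p'$ of sort $S$},\\
N &::=& (Q: N_Q) & \mbox{for each prefix } Q.
\end{array}
\]
We have $t\in\LL(N_p)$ iff $p=[t]$, by induction on $t$.
For variables, this is the first line. By the second line and the induction
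hypothesis, $f(t_1,\ldots,t_m)$ is derivable from $N_p$ iff
$p=f([t_1],\ldots,[t_m])$, which is its table.
Hence the last two lines derive $Q:t=t'$ from $N$ exactly when $[t]$ and
$[t']$ $Q$--agree.
\qed
\end{proof}

For the axioms, all we need to know about tables is how many there are.

\begin{theorem}[Axioms of bounded height]
\label{axioms}
Let $\Sigma$ and $\x$ be finite, and let $\K$ be a finite class of finite
algebras. Let $n$ be any upper bound on the number of different tables of
terms, for instance $n=n_0$. Then
\[
 \Ax_\x(\K):=\{\varphi\in\Th_\x(\K)\mid
 \mbox{both sides of $\varphi$ have height at most $n$}\}
\]
is finite and computable from $\K$, $\x$, and $n$.
For every formula $\varphi$ over $\Sigma$ and $\x$,
\[
 \K\sat\varphi \quad\Leftrightarrow\quad \Ax_\x(\K)\models\varphi .
\]
\end{theorem}

\begin{proof}
There are finitely many formulas with sides of height at most $n$, and each
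can be evaluated in $\K$. This gives the first claim.
The direction ``$\Leftarrow$'' holds because $\K$ satisfies the axioms.

For ``$\Rightarrow$'', let $\K\sat\varphi$ and use induction on the size of
$\varphi$. If $\varphi$ is not an axiom, one of its sides has height greater
than $n$. Descending from that side, always into a highest argument, we
pass through nested subterms $u_n,\ldots,u_1,u_0$, where $u_i$ has height
$i$. Two of these $n+1$ terms have the same table, say $u_j$ and $u_i$ with
$j>i$. Therefore
\begin{equation}
\label{cut}
 \forall\x:\; u_j=u_i
\end{equation}
is an axiom.
Replace the occurrence of $u_j$ in $\varphi$ by its proper subterm $u_i$,
obtaining a smaller formula $\varphi'$ with the same prefix.

In any algebra satisfying (\ref{cut}), corresponding sides of $\varphi$ and
$\varphi'$ have equal values under every assignment, so $\varphi$ and
$\varphi'$ are equivalent there.
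Applied to the members of $\K$, this gives $\K\sat\varphi'$, whence
$\Ax_\x(\K)\models\varphi'$ by induction.
Applied to the models of $\Ax_\x(\K)$, it now gives
$\Ax_\x(\K)\models\varphi$.
\qed
\end{proof}

In order to encode predicates and connectives, \cite{Bur14} allows
$\models$ to range only over a class of \emph{admitted} algebras containing
$\K$, such as those with a fixed interpretation of a sort $Bool$.
Theorem~\ref{axioms} covers this reading. Indeed, ``$\Rightarrow$'' survives
when fewer models are considered, and ``$\Leftarrow$'' uses only the members
of $\K$. This completes the proof of Burghardt's result.

\begin{Example}
In Exm.~\ref{two}, we may take $n=4$. The valid formula
\[
 \forall x\exists y:\; ((((x+y)+y)+x)+x)+y=0
\]
has a side of height $5$. Its subterms $u_2=(x+y)+y$ and $u_0=x$ have the
same table. The axiom $\forall x\forall y:(x+y)+y=x$ shortens the formula
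to $\forall x\exists y:((x+x)+x)+y=0$, which is an axiom, too.
\qed
\end{Example}

\begin{Example}
The height $n$ cannot in general be lowered to $n-1$.
Take the integers modulo $n$ with the successor function $s$ as the only
operation, and one variable $x$. Terms have exactly $n$ tables.
For either prefix, $Q:s^i(x)=s^j(x)$ is valid iff $i\equiv j \pmod n$.
So the valid formulas with $i,j<n$ have identical sides. They do not imply
the valid formula $\forall x:s^n(x)=x$, which fails modulo $n+1$.
\qed
\end{Example}

As in \cite{Bur14} and \cite{HJ22}, our derivations never substitute terms
for the variables of an axiom. The normal forms and the smaller axiom sets
of those papers can be recovered afterwards, if they are wanted.
Write terms in Polish notation and order them by length, breaking ties
lexicographically. Direct each universal axiom with distinct sides towards
its earlier side. Rewriting with these rules, without substitution,
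preserves tables and descends in a well--order, so it terminates.
Every term of height at least $n$ is reducible by a rule (\ref{cut}), and
of two distinct lower terms with the same table, the later is reducible.
Hence each term $t$ has a unique normal form $\bar t$, determined by $[t]$.

Now keep only the axioms whose sides are normal forms, and the axioms
$\forall\x:t=\bar t$ where $t$ is a variable or a function symbol applied
to normal forms. The latter imply $\forall\x:t=\bar t$ for all $t$, by
induction on $t$, and then the former imply all valid formulas.
If $n\geq1$ and all arities are at most $r$, this leaves at most
$2^kn^2+k+|\Sigma|\,n^r$ axioms.

\section{Application to Equational Theories}
\label{equational}

An identity is a universally quantified equation. The variety generated by
$\K$ consists of the algebras that satisfy all identities valid in $\K$, in
any number of variables.
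Our induction yields Birkhoff's finite basis theorem with an explicit
height bound, and with it the finite axiom sets for varieties obtained in
\cite[Sect.~4]{Bur14}.

\begin{corollary}[Bases of identities]
Under the assumptions of Thm.~\ref{axioms}, let $E$ be the set of identities
in $\Ax_\x(\K)$. Then $E$ implies every identity in $\x$ that is valid in
$\K$. If the variety generated by $\K$ can be defined by identities in
$\x$, it is defined by $E$.
\end{corollary}

\begin{proof}
The induction step keeps the prefix and uses only the identity (\ref{cut}).
Starting from an identity, it therefore uses only axioms in $E$.
For the second claim, the variety satisfies $E$. Conversely, its defining
identities in $\x$ are valid in $\K$, and so follow from $E$.
\qed
\end{proof}

\section{Application to Theorem Proving}
\label{proving}

Suppose that a theory $\Theta$ holds in $\K$ and implies the finitely many
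formulas of $\Ax_\x(\K)$. By Thm.~\ref{axioms}, a formula over $\Sigma$ and
$\x$ then follows from $\Theta$ iff it is true in $\K$.
This is the prototype criterion of \cite[Sect.~5]{Bur14}.
Bringing a conjecture into prenex form may, however, cost additional
variables. Our argument does not depend on that form.

By a \emph{first--order formula in $\x$}, we mean one built from equations
between terms by $\neg,\wedge,\vee,\rightarrow,\leftrightarrow$ and the
quantifiers $\forall x_i,\exists x_i$, in any order and any number of
times. Free variables are allowed, and an algebra satisfies such a formula
if it is true under every assignment. Its height is that of its syntax
tree, terms included.
Regularity in this setting is known \cite{KM22,JM26}, as is the finite
axiomatizability of the $k$--variable theory of a finite relational
structure \cite{DLW95}. The point here is that the same proofs apply.

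\begin{corollary}[Reused variables]
Let $\Sigma$ and $\x$ be finite, let $\K$ be a finite class of finite
algebras with $\rho$ rows, and let $n_1=n_0+2^\rho$.
The first--order formulas in $\x$ that are valid in $\K$ form a regular
tree language, and they all follow from those among them of height at most
$n_1+1$.
\end{corollary}

\begin{proof}
Add a new sort of tables whose entries are truth values, making $n_1$
tables in all. Each first--order formula has such a table.
Equality symbols and connectives act on tables row by row.
The table $\exists x_i\,p$ is true in row $(\A,\va)$ iff $p$ is true in some
row $(\A,\va')$ where $\va'$ agrees with $\va$ outside position $i$;
dually for $\forall x_i$.
Use the first two lines of the grammar in Thm.~\ref{grammar}, letting $f$
range over the logical symbols as well. As before, $N_p$ derives exactly
the expressions with table $p$. Start at the table that is true everywhere.

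For the axioms, repeat the induction of Thm.~\ref{axioms}, descending from
the root of $\varphi$ and using $n_1$ for $n$.
Since $u_j$ and $u_i$ have the same table, they are two terms of one sort
or two formulas. Accordingly, $u_j=u_i$ or $u_j\leftrightarrow u_i$ is
valid in $\K$ and has height $j+1\leq n_1+1$, so it is an axiom.
In a model of this axiom, $u_j$ and $u_i$ agree under every assignment.
Replacing one by the other therefore preserves truth there, also below
quantifiers, and the induction closes as before.
\qed
\end{proof}

\end{document}
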